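# A short proof of linear convergence for the mini-batch stochastic conjugate gradient algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** Kou and Yang [*J. Glob. Optim.* 87 (2023), pp. 1009–1025] introduced the stochastic conjugate gradient algorithm SCGA and gave a linear convergence theorem for smooth, strongly convex finite sums. In this paper we prove their theorem, with its original assumptions and constants, by one short induction and one geometric series. The proof needs no bound on the length of the search direction, no sufficient decrease condition and no recursion for the optimality gap. It also gives more: the estimate holds almost surely, with a faster rate and a smaller constant. In a separate discussion we show that the original assumptions are very restrictive, and we treat runs of finite length.

**Keywords** Empirical risk minimization · Stochastic conjugate gradient · Variance reduction · Linear convergence

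## 1 Introduction

Training a model on $n$ samples commonly leads to the empirical risk minimization problem

$$\min_{\omega\in\mathbb R^d} f(\omega)=\frac1n\sum_{i=1}^n f_i(\omega), \tag{1}$$

in which $f_i$ is the loss on sample $i$. Stochastic gradient descent [1] replaces the expensive full gradient by a sampled one, and the resulting noise slows it down. Variance reduction methods such as SAG [2], SVRG [3] and SAGA [4] restore linear convergence on smooth, strongly convex problems.

A second line of work improves the search direction. Fletcher and Reeves (FR) [5] extended the conjugate gradient method to nonlinear functions. Al-Baali [6] proved by induction that the FR directions are descent directions under a strong Wolfe line search. Gilbert and Nocedal [7] extended this to all parameters with $|\beta_k|\le\beta_k^{FR}$.

Jin et al. [8] joined the two lines in CGVR, which is built on SVRG. Kou and Yang [9] then proposed SCGA, which is built on SAGA. Their convergence proof inserts the descent estimate of [7] and a second moment bound from [8] into a quadratic upper model, and then solves a recursion with three geometric forcing terms. The shortest related proof that we know is due to Kou, Gao and Dai [10, Theorem 4.3] and concerns a variant of SCGA. It avoids the second moment bound by using the sufficient decrease condition. It keeps the descent estimate and a recursion, and its rate is weaker than that of [9].

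These proofs try to show that each step lowers $f$ by enough. We show instead that no step can lower $f$ by much: the decrease at step $j$ is at most a constant times $\hat\beta^j$, where $\hat\beta<1$ is the assumed bound on the FR parameter. Since the function values tend to the minimum, the gap at step $k$ is the sum of all later decreases, and so it is geometrically small.

Section 2 recalls SCGA. Section 3 contains the complete proof. Section 4, on which the proof does not depend, compares it with earlier ones and examines the assumptions. Section 5 concludes.

## 2 Brief review of the SCGA algorithm

SCGA keeps one stored gradient for each sample. We write $\phi_i^k$ for the point at which the stored gradient of $f_i$ was evaluated, as of the end of iteration $k$, and put $\mu_k=\frac1n\sum_{i=1}^n\nabla f_i(\phi_i^k)$. The batch size is $b$.

**Algorithm 1** (SCGA [9])

*Initialization.* Given $\omega_0$, set $\phi_i^0=\omega_0$ for all $i$, $g_0=\nabla f(\omega_0)$ and $p_0=-g_0$.

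*Iteration.* For $k=1,2,\dots$:

1. Choose a step size $\alpha_{k-1}$ and set $\omega_k=\omega_{k-1}+\alpha_{k-1}p_{k-1}$.
2. Draw a fresh, uniformly random batch $S_k\subseteq\{1,\dots,n\}$ of size $b$, and set
$$g_k=\frac1b\sum_{i\in S_k}\left[\nabla f_i(\omega_k)-\nabla f_i(\phi_i^{k-1})\right]+\mu_{k-1}. \tag{2}$$
3. Choose $\beta_k$ with $|\beta_k|\le\beta_k^{FR}=\|g_k\|^2/\|g_{k-1}\|^2$, and set
$$p_k=-g_k+\beta_kp_{k-1}. \tag{3}$$
4. Set $\phi_i^k=\omega_k$ for $i\in S_k$, and $\phi_i^k=\phi_i^{k-1}$ otherwise.

Step 3 covers both options for $\beta_k$ in [9]. If $g_{k-1}=0$, we put $\beta_k^{FR}=0$. The line search in [9] asks for a sufficient decrease condition with a parameter $c_1\in(0,1)$, which we do not use, and for the curvature condition

$$|g_{k+1}^Tp_k|\le-c_2\,g_k^Tp_k. \tag{4}$$

Let $\mathbb E_k$ denote the average over $S_k$, given everything computed before $S_k$ is drawn. Each index belongs to $S_k$ with probability $b/n$, so (2) gives

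$$\mathbb E_k[g_k]=\nabla f(\omega_k)-\mu_{k-1}+\mu_{k-1}=\nabla f(\omega_k). \tag{5}$$

This is the only property of the estimator (2) used in Sect. 3.

## 3 A new convergence proof for SCGA

### 3.1 The assumptions

We work under the three assumptions of [9]. Relations between random quantities are understood almost surely.

**Assumption 1** There are constants $0<\alpha_1<\alpha_2$ such that every step size lies in $[\alpha_1,\alpha_2]$ and satisfies (4), where $0<c_2\le1/5$.

As in [9], the symbols $\alpha_1$ and $\alpha_2$ in the estimates below denote these two bounds.

**Assumption 2** Every $f_i$ is of class $C^2$, and $\lambda I\preceq\nabla^2f_i(\omega)\preceq\Lambda I$ for all $\omega$, where $0<\lambda\le\Lambda$.

**Assumption 3** There is a constant $0\le\hat\beta<1$ such that $\|g_k\|^2\le\hat\beta\|g_{k-1}\|^2$ for all $k\ge1$. In particular, $|\beta_k|\le\beta_k^{FR}\le\hat\beta$.

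By Assumption 2, $f$ has a unique minimizer $\omega_*$, and Taylor's theorem gives

$$\nabla f(\omega)^Tu+\frac\lambda2\|u\|^2\le f(\omega+u)-f(\omega)\le\nabla f(\omega)^Tu+\frac\Lambda2\|u\|^2 .$$

Minimizing each of the three expressions over $u$ yields the standard bounds

$$2\lambda\,[f(\omega)-f(\omega_*)]\le\|\nabla f(\omega)\|^2\le2\Lambda\,[f(\omega)-f(\omega_*)]. \tag{6}$$

### 3.2 The convergence analysis

We use the notation

$$\Delta_k=f(\omega_k)-f(\omega_*),\qquad G_k=\hat\beta^k\|g_0\|^2,\qquad t=\frac{\alpha_2\Lambda}{1-\hat\beta}.$$

The following lemma is a version of Al-Baali's induction [6, 7], run for the sampled gradient and the true gradient together. The geometric decay of $\|g_k\|^2$ and the averaging of (4) already appear, in expectation, in [8].

**Lemma 1** *Under Assumptions 1 and 3, for every $k\ge0$, both $v=g_k$ and $v=\nabla f(\omega_k)$ satisfy*

$$\|v\|^2\le G_k,\qquad |v^Tp_k|\le\tfrac54G_k. \tag{7}$$

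**Proof** For $k=0$ we have $v=g_0=-p_0$, so (7) holds. Let $k\ge1$. By Assumptions 3 and 1, the vector $v=g_k$ satisfies

$$\|v\|^2\le G_k,\qquad |v^Tp_{k-1}|\le\tfrac15|g_{k-1}^Tp_{k-1}|. \tag{8}$$

These conditions define a convex set of vectors $v$, and this set is fixed before $S_k$ is drawn. Hence the average $v=\mathbb E_k[g_k]=\nabla f(\omega_k)$ satisfies (8) as well. For either choice of $v$,

$$|v^Tp_k|\le\|v\|\,\|g_k\|+\hat\beta\,|v^Tp_{k-1}|\le G_k+\hat\beta\cdot\tfrac15\cdot\tfrac54G_{k-1}=\tfrac54G_k .$$

The first inequality comes from (3) and the Cauchy–Schwarz inequality, and the second from (8) and the induction hypothesis. □

We now obtain the rate. Estimate (10) below is Theorem 1 of [9].

**Theorem 1** *Under Assumptions 1, 2 and 3, almost surely, for all $k\ge0$,*

$$f(\omega_k)-f(\omega_*)\le\frac{5\alpha_2\Lambda}{2(1-\hat\beta)}\,\hat\beta^k\,[f(\omega_0)-f(\omega_*)]. \tag{9}$$

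*If moreover $\alpha_1<(1-\hat\beta)/(2\lambda)$, then for all $k\ge0$,*

$$\mathbb E[f(\omega_{k+1})-f(\omega_*)]\le C\xi^{k+1}\,\mathbb E[f(\omega_0)-f(\omega_*)], \tag{10}$$

*where*

$$\xi=1-2\alpha_1\lambda<1,\qquad C=1+\frac{\alpha_2\Lambda(1-\hat\beta)+4\alpha_2^2\Lambda^2}{2(\xi-\hat\beta)(1-\hat\beta)}.$$

**Proof** By the convexity of $f$ and Lemma 1,

$$\Delta_j-\Delta_{j+1}\le-\alpha_j\nabla f(\omega_j)^Tp_j\le\tfrac54\alpha_2G_j .$$

By (6) and Lemma 1, $0\le 2\lambda\Delta_j\le G_j\to0$. Summing over $j\ge k$ therefore gives

$$\Delta_k\le\frac54\alpha_2\sum_{j\ge k}G_j=\frac{5\alpha_2\|g_0\|^2}{4(1-\hat\beta)}\,\hat\beta^k\le\frac52\,t\,\hat\beta^k\Delta_0,$$

where the last step is (6) at $\omega_0$. This proves (9).

The condition on $\alpha_1$ says that $\hat\beta<\xi<1$. Thus $0<\xi-\hat\beta<1-\hat\beta$, and

$$C\ge1+\frac t2+2t^2=\frac52t+t^2+(1-t)^2>\frac52t .$$

So (9) implies $\Delta_{k+1}\le C\xi^{k+1}\Delta_0$. Taking expectations gives (10). □

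## 4 Discussion

### 4.1 Comparison with earlier proofs

Table 1 lists what each argument uses besides (5) and (6).

**Table 1** Ingredients and conclusions of the three proofs

| | Kou and Yang [9] | Kou, Gao and Dai [10] | Sect. 3 |
|---|---|---|---|
| Bound on $g_k^Tp_k$ | quoted from [7] | quoted from [7] | proved in Lemma 1 |
| Second moment bound for $p_k$ | quoted from [8] | not used | not used |
| Sufficient decrease condition | not used | used | not used |
| Recursion for the gap | used | used | not used |
| Rate | $1-2\alpha_1\lambda>\hat\beta$ | $1-2c_1\alpha_1\lambda>\hat\beta$ | $\hat\beta$ |
| Type of estimate | in expectation | in expectation | almost sure |

Both earlier proofs also pass, by taking expectations, from the loss on the batch $S_k$ at $\omega_{k+1}$ to $f(\omega_{k+1})$. That step needs further justification, because $\omega_{k+1}$ depends on $S_k$. It does not arise in Sect. 3, where convexity is applied to $f$ itself.

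### 4.2 The scope of the assumptions

The proof of Theorem 1 uses the assumptions at all iterations, which is how they are stated in [9]. If they hold only up to some iteration, Lemma 1 still gives the constants $C$ and $\xi$, at the cost of a short recursion.

**Proposition 1** *Let Assumption 2 hold, and let $\alpha_1<(1-\hat\beta)/(2\lambda)$. Suppose that Assumptions 1 and 3 hold for the first $K\ge1$ step sizes and for $g_1,\dots,g_K$. Then $\Delta_k\le C\xi^k\Delta_0$ for all $k\le K$.*

**Proof** The bounds (7) and (8) remain valid for $k\le K$. If $g_0=0$, then (6) and (7) give $\Delta_k=0$, so let $g_0\ne0$. From (8) with $k=1$ and Assumption 2,

$$\tfrac45\|g_0\|^2\le[\nabla f(\omega_1)-\nabla f(\omega_0)]^Tp_0\le\alpha_2\Lambda\|g_0\|^2 .$$

Hence $\alpha_2\Lambda\ge\frac45>\hat\beta(1-\hat\beta)$, and so $\hat\beta<t$. For $1\le k\le K$,

$$\begin{aligned}
\Delta_k&=\xi\Delta_k+2\alpha_1\lambda\Delta_k\\
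&\le\xi\left[\Delta_{k-1}+\alpha_{k-1}\nabla f(\omega_k)^Tp_{k-1}\right]+\alpha_1\|\nabla f(\omega_k)\|^2\\
&\le\xi\Delta_{k-1}+\alpha_2\left(\tfrac14+\hat\beta\right)G_{k-1}\\
&\le\xi\Delta_{k-1}+\tfrac12\alpha_2\Lambda(1+4t)\,\hat\beta^{k-1}\Delta_0 .
\end{aligned}$$

The first inequality follows from convexity and (6), the second from (7) and (8), and the third from (6) and $\hat\beta<t$. Since $\frac12\alpha_2\Lambda(1+4t)=(C-1)(\xi-\hat\beta)$, induction gives $\Delta_k\le[C\xi^k-(C-1)\hat\beta^k]\Delta_0$. □

The finite version matters because, over an infinite run, the assumptions of [9] force either full batches or an optimal starting point.

**Proposition 2** *Let $\omega_0$ be fixed and let $b<n$. If Assumptions 1, 2 and 3 hold almost surely at all iterations, then $\omega_0=\omega_*$.*

**Proof** Write $o(1)$ for a vector whose norm is bounded by a nonrandom sequence tending to zero. Assumption 3 gives $\|g_k\|\le\sqrt{G_k}$, and induction in (3) gives $\|p_k\|\le(k+1)\sqrt{G_k}$. Thus $g_k$ and $\omega_{k+1}-\omega_k$ are $o(1)$.

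Fix a batch $S$ and an index $j\notin S$. Form $S'$ by replacing one element of $S$ with $j$. For each $k\ge2$, the event $S_1=\dots=S_k=S$, $S_{k+1}=S'$ has positive probability. On this event, (2) and the Lipschitz continuity of the gradients give

$$g_k=\mu_k+o(1),\qquad g_{k+1}=\frac1b\left[\nabla f_j(\omega_k)-\nabla f_j(\omega_0)\right]+\mu_k+o(1).$$

The first relation shows that $\mu_k=o(1)$. The second, with the strong convexity of $f_j$, then shows that $\omega_k-\omega_0=o(1)$. Every $\phi_i^k$ equals $\omega_0$ or $\omega_k$, so $\nabla f(\omega_0)=\mu_k+o(1)=o(1)$. Since $\nabla f(\omega_0)$ is a fixed vector, it is zero. □

This is a limitation of the hypotheses in [9], and Sect. 3 does not exploit it. The proof there is valid for any estimator that satisfies (5).

Proposition 2 also settles a point of interpretation. Algorithm 1 follows [9] in fixing $\omega_k$ before $S_k$ is drawn. Since (4) involves the next sampled gradient, one might instead let the line search inspect the next batch, and then (5) could fail. Theorem 1 remains true under that reading. Indeed, the proof of Proposition 2 does not use (5), so either $\omega_0=\omega_*$ and the iterates never move, or $b=n$. In the latter case $g_k=\nabla f(\omega_k)$, and Lemma 1 needs no averaging.

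## 5 Conclusion

We have proved the linear convergence theorem for SCGA with its original assumptions and constants. One induction bounds the true directional derivatives, and convexity then bounds the optimality gap by the tail of a geometric series. The resulting estimate is almost sure and has rate $\hat\beta$. The proof also shows that this rate is supplied by Assumption 3. In view of Proposition 2, a theory for infinite runs with $b<n$ requires weaker hypotheses than those of [9].
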